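# Glassy multistability in random neural networks with second-order synaptic motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of random firing-rate networks suggest that negative chain correlations create many stable fixed points even in the absence of reciprocal correlations. We determine which combinations of the four second-order motifs do so in the large-network limit. We consider tanh neurons and Gaussian couplings with fixed motif correlations, excluding the degenerate ensembles whose random bulk is zero or exactly antisymmetric. We prove that a typical network has exponentially many stable fixed points at sufficiently large gain $g$ if the reciprocal correlation exceeds twice the chain correlation. The one exception is a positive chain correlation as large as the convergent and divergent correlations permit. In that case, and whenever the inequality fails, the number is subexponential at every gain. In the multistable case, the growth rate converges as $g\to\infty$ to an explicit function of one effective symmetry parameter, with an error of order $\log g/g$. For weak symmetry we also locate the onset gain up to a logarithmic factor.

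## I. Introduction

Synapses in cortical circuits are not placed independently [1]. Two connections that share a neuron form a chain, reciprocal, convergent or divergent motif, and the frequencies of these four patterns give the second-order description of a circuit [2]. Random rate networks [3] are the usual setting for asking what such statistics do to the dynamics. Reciprocal correlations, for example, slow down chaotic fluctuations [4] and can produce a glassy phase [5].

Yang and Choi [6] recently derived a dynamic mean-field theory containing all four motifs. Its retarded self-interaction depends on the reciprocal and chain correlations through $B=\tau^{\rm rec}-2\tau^{\rm chn}$. They conjectured that negative chain correlations drive finite networks into a glassy regime with many stable fixed points, and supported this by root searches with $N=100$ neurons. They left the large-$N$ counting problem open. The outcome is not evident, because chain correlations of fixed strength create eigenvalues of order $\sqrt N$, and a single eigenvalue can destabilize a fixed point.

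Previous counts concern simpler ensembles. For independent couplings, the mean number of all fixed points was studied in Refs. [7,8] and obtained rigorously by Touboul [9]. Stable equilibria have been counted on average for isotropic random fields [10], and perturbatively for bistable units [11]. The closest work is by Takeuchi, Takahashi and Kabashima [12], who treat reciprocal correlations alone. They compute the mean number of stable fixed points by the replica method. For negative correlations they exclude exponential growth under an unproved comparison assumption. They list this assumption and the typical (quenched) count as open problems. A large mean does not show that a typical network has any stable fixed point.

Here, we prove a necessary and sufficient condition on the motif correlations for a typical tanh network to have exponentially many stable fixed points at some gain. The condition is $B>0$, apart from one boundary family of positive chain correlations. We also find the quenched growth rate in the large-gain limit. The results require a random bulk that is neither zero nor exactly antisymmetric, and the limit $N\to\infty$ is taken first. They establish the multistability conjectured in Ref. [6] at large gain and show that it is not a finite-size effect. They include networks with reciprocal correlations alone as a special case.

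## II. Network model

### A. Dynamics and connectivity

We study

$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j),\qquad \phi=\tanh, \tag{1}$$

with the Gaussian motif ensemble used in Ref. [6],

$$J_{ij}=\frac{J_0}{N}+\frac{g}{\sqrt N}(\upsilon_i+\mu_j+\nu_{ij}). \tag{2}$$

The pairs $(\upsilon_i,\mu_i)$ are independent and centered, with variances $\tau^{\rm con},\tau^{\rm div}$ and covariance $\tau^{\rm chn}$. The centered array $\nu$ is independent of them, and

$$\mathbb E\,\nu_{ij}\nu_{kl}=A\delta_{ik}\delta_{jl}+B\delta_{il}\delta_{jk},\qquad A=1-\tau^{\rm con}-\tau^{\rm div},\qquad B=\tau^{\rm rec}-2\tau^{\rm chn}.$$

This formula also fixes our convention for the diagonal. Positivity requires $|\tau^{\rm chn}|\le\sqrt{\tau^{\rm con}\tau^{\rm div}}$ and $|B|\le A$. We assume throughout that $g>0$ and $-A<B\le A$.

We call the motifs *aligned* if

$$\tau^{\rm chn}=\sqrt{\tau^{\rm con}\tau^{\rm div}}>0,$$

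that is, if $\mu$ is a positive multiple of $\upsilon$.

A fixed point $x$ is *stable* if all eigenvalues of $-I+JD$ have negative real part, where $D=\operatorname{diag}\phi'(x_i)$. Let $\mathcal N_s$ be the number of stable fixed points. All parameters are held fixed as $N\to\infty$, and "with high probability" (w.h.p.) refers to this limit. We call the ensemble *glassy* if $\mathcal N_s\ge e^{cN}$ w.h.p. for some $c>0$.

Angle brackets denote averages over neurons, $\Phi$ is the standard normal distribution function, and $H$ is the binary entropy.

### B. Bulk and low-rank parts of the connectivity matrix

Write $J=G+K$, where $G=g\nu/\sqrt N$ is the bulk and $K$ has rank at most two. Define

$$\hat g=g\sqrt A,\qquad \eta=B/A\in(-1,1],\qquad \theta=\eta\hat g^2=g^2B.$$

We can realize $G=\hat g(a_+Z+a_-Z^T)/\sqrt N$, where $Z$ has independent standard normal entries, $a_+^2+a_-^2=1$ and $2a_+a_-=\eta$. In particular $\|G\|\le3\hat g$ w.h.p.

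To isolate the diverging eigenvalues, write

$$J=M+\frac{\Lambda}{N}UW^T,\qquad M=G+\frac{J_0}{N}\mathbf 1\mathbf 1^T,\qquad \Lambda=g\sqrt N,$$

where $U$ and $W$ have rows $u_i=(\upsilon_i,1)$ and $w_i=(1,\mu_i)$. Away from the spectrum of $MD$,

$$\det(z-JD)=\det(z-MD)\det\big(I-\Lambda Q(z)\big),\qquad Q(z)=\frac1NW^TD(z-MD)^{-1}U. \tag{3}$$

For large $z$ we have $zQ(z)\approx\langle Dwu^T\rangle$, and

$$\operatorname{tr}\langle Dwu^T\rangle=\langle D(\upsilon+\mu)\rangle,\qquad \det\langle Dwu^T\rangle=\langle D\upsilon\rangle\langle D\mu\rangle-\langle D\rangle\langle D\upsilon\mu\rangle. \tag{4}$$

The outliers at a fixed point therefore depend on the statistics of $(\upsilon,\mu)$ among the unsaturated neurons. These statistics can differ from those of the whole population.

## III. Absence of a glassy phase

**Theorem 1.** *Suppose that $\eta\hat g\le10^{-3}$, which holds at every gain if $B\le0$, or that the motifs are aligned. Then for every $J_0$ and every $\varepsilon>0$, w.h.p. $\mathcal N_s\le e^{\varepsilon N}$.*

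The Kac–Rice formula weights each fixed point by its Jacobian determinant. At a stable fixed point, $\log|\det(z-JD)|$ is harmonic on $\operatorname{Re}z>1$, so it is determined by its behavior at large $z$. That behavior is governed by the traces of powers of $GD$, which depend on the motifs only through $\theta$. This controls the determinant at all stable fixed points simultaneously (Appendix A).

For $B\le0$, the count then reduces to the single-site integral

$$\int\big(1-\gamma\phi'(x)\big)\,n_s\big(x-\gamma\phi(x)-\ell\big)\,dx=1. \tag{5}$$

Here $n_s$ is the centered normal density of standard deviation $s$, $\ell$ is the input from $K$, and $\gamma$ is a static self-interaction. Equation (5) is a change of variables, valid for $\gamma<1$.

A cancellation of this kind underlies the conditional argument of Ref. [12]. Appendix A replaces the assumption made there by a proof. The first alternative of Theorem 1 uses only that $K$ is independent of $G$, has rank at most two, and has norm at most $N$. Appendix B completes the proof.

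## IV. The glassy phase

### A. Number of stable fixed points

For $\eta>0$ define

$$\Sigma(\eta,\kappa)=\max_t\Big[\log 2\Phi(t-\kappa)-\frac{t^2}{2\eta}\Big],\qquad \Sigma(\eta)=\Sigma(\eta,0). \tag{6}$$

The function $\Sigma(\eta)$ is the known growth rate of the *mean* number of fixed points of a partially symmetric network of binary spins [13,14]. It is positive, behaves as $\eta/\pi$ for small $\eta$, and equals $0.1992\ldots$ at $\eta=1$.

**Theorem 2.** *Suppose that $B>0$ and that the motifs are not aligned. There are positive constants $c_1,C_1,C_2$, depending only on the ratios $\tau^{\rm con}:\tau^{\rm div}:\tau^{\rm chn}$, with the following property. If $\hat g\ge\max(C_1,|J_0|)$ and $\eta\hat g\ge C_1\log\hat g$, then w.h.p.*

$$\Sigma(\eta)-C_2\frac{\log\hat g}{\hat g}\;\le\;\frac1N\log\mathcal N_s\;\le\;\Sigma(\eta)-c_1\frac{\log(\eta\hat g)}{\hat g}. \tag{7}$$

*The left side is at least $\Sigma(\eta)/2$.*

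**Corollary.** *Fix $J_0$ and the four motif correlations, with $-A<B\le A$. The ensemble is glassy at some gain if and only if $\tau^{\rm rec}>2\tau^{\rm chn}$ and the motifs are not aligned. It is then glassy at every sufficiently large gain, and $\Sigma(B/A)-N^{-1}\log\mathcal N_s$ lies w.h.p. between two positive constant multiples of $\log g/g$.*

The upper bound is proved in Appendix B. For the lower bound we start from sign patterns whose local fields have the correct sign with a margin. Second moments for such patterns were studied for symmetric couplings in Refs. [15,16], with numerical verification of the overlap inequality. Appendix C proves the inequality we need analytically, for all $0<\eta\le1$ and small margins.

These patterns need not be close to stable fixed points of Eq. (1), because $\|K\|$ diverges. We therefore keep a small, chosen set of neurons in the linear range of $\phi$ and call them *regulators*. They absorb the input from $K$ and, through Eq. (4), keep the outliers stable (Appendix D).

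### B. Negative chain correlation

The family simulated in Ref. [6] has $\tau^{\rm rec}=0$ and $\tau^{\rm con}=\tau^{\rm div}=-\tau^{\rm chn}=\tau\in(0,1/4]$. Here $\eta=2\tau/(1-2\tau)$, so every member is glassy at large gain.

At a given large gain, the glass is absent for $\tau\le c/g$ and present for $\tau\ge C\log g/g$, with absolute constants $c,C$. At $\tau=1/4$ the limiting rate is $0.1992\ldots$, the value for a symmetric matrix, although $J_{ij}$ and $J_{ji}$ are uncorrelated. The glass also occurs with negative reciprocal correlation, provided $\tau^{\rm rec}>2\tau^{\rm chn}$.

### C. Positive chain correlation

A positive chain correlation removes the glass at every gain once it reaches $\tau^{\rm rec}/2$. Below that value, the origin is still unstable, with an eigenvalue of order $\sqrt N$. Nevertheless the large-gain rate remains $\Sigma(B/A)$, because the regulators can be chosen among neurons for which $\upsilon$ and $\mu$ are negatively correlated.

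Aligned motifs admit no such choice, which explains the exception. The family $\tau^{\rm con}=\tau^{\rm div}=\tau^{\rm chn}>0$ used in Ref. [6] is aligned. It is therefore never glassy, whatever the reciprocal correlation.

## V. Discussion

Reciprocal correlation by itself is neither necessary nor sufficient for exponential multistability. Outside the aligned family, the deciding quantity is $\tau^{\rm rec}-2\tau^{\rm chn}$. Convergent and divergent correlations affect the limiting rate only through the normalization $A$.

Several questions remain open. Our constants are large, so Theorem 2 does not reach the moderate gains simulated in Ref. [6], and a logarithmic window separates the two theorems. The fixed points we construct have spectral gap at least $1/2$. We do not prove that typical stable fixed points have small gaps, as Refs. [6,12] suggest. Nor do we address how long a trajectory from a random initial condition takes to reach one.

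## Appendix A: The determinant at a stable fixed point

In Appendices A and B we condition on $(\upsilon,\mu)$ and assume $\|K\|\le N$, which holds w.h.p. The letter $D$ denotes a diagonal matrix with entries in $[0,1]$. For $\theta\ne0$ put

$$h_z(\gamma)=\langle\log(z-\gamma D)\rangle+\frac{\gamma^2}{2\theta}.$$

**Lemma 1.** *Fix $\varepsilon>0$. W.h.p., the following holds for all $D$ such that every eigenvalue of $JD$ has real part less than $1$. Write $\psi=N^{-1}\log\det(I-JD)$.*

*(a) If $\theta<0$, then $\psi\le\max_{\theta\le\gamma\le0}h_1(\gamma)+\varepsilon$.*

*(b) If $\theta\ge0$, then $\psi\le\varepsilon$ and $\theta\langle D^2\rangle\le2$.*

*(c) If $\theta>0$ and $\theta\langle D^2\rangle\le1/5$, then $\psi\le\min_{|\gamma|\le1/2}h_1(\gamma)+\varepsilon$.*

*Proof. Traces.* Wick's formula gives $\mathbb E\,N^{-1}\operatorname{Tr}(GD)^k=m_k+O(1/N)$ uniformly in $D$. The leading term $m_k$ sums over non-crossing pairings in which every pair takes the covariance term $B\delta_{il}\delta_{jk}$. The usual first-return decomposition [17] gives the following identities between power series in $1/z$:

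$$\gamma(z)=\theta\Big\langle\frac{D}{z-\gamma(z)D}\Big\rangle,\qquad \sum_{k\ge0}\frac{m_k}{z^{k+1}}=\Big\langle\frac1{z-\gamma(z)D}\Big\rangle. \tag{A1}$$

Set $V(z)=\log z-\sum_{k\ge1}m_k/(kz^k)$. For $\theta\ne0$ we have $V(z)=h_z(\gamma(z))$, since both sides have the same derivative and equal $\log z+o(1)$ at infinity.

On the convex set $\|G\|\le3\hat g$, the function $N^{-1}\operatorname{Tr}(GD)^k$ is $O(1/N)$-Lipschitz in $Z$. Gaussian concentration bounds the probability of a fixed deviation on this set by $e^{-cN^2}$. The function is also uniformly Lipschitz in $D$ for the maximum norm, and the set of all $D$ has nets of size $e^{O(N)}$. Hence there are events of probability tending to one on which $\|G\|\le3\hat g$ and, for every $k$,

$$\sup_D\big|N^{-1}\operatorname{Tr}(GD)^k-m_k\big|\to0.$$

Suppose the lemma fails on these events along a sequence of realizations and matrices $D$. Pass to a subsequence on which the empirical law of $D$ converges. For the rest of the proof, $\langle\cdot\rangle$, $m_k$, $V$ and $h_z$ refer to the limit law.

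*Continuation.* Put $\psi_N(z)=N^{-1}\log|\det(z-JD)|$ and $R=3\hat g+1$. On $|z|\ge R$, the function $N^{-1}\log|\det(z-GD)|$ converges uniformly to $\operatorname{Re}V$. The ratio

$$\Delta(z)=\frac{\det(z-JD)}{\det(z-GD)}$$

is analytic there and equals $1$ at infinity. It satisfies $|\Delta|\le(1+N)^2$, because $K$ has rank at most two.

By Jensen's formula, for $r\ge R$ the mean of $\log|\Delta|$ over $|z|=r$ equals $\sum_\lambda\log_+(|\lambda|/r)$, where $\lambda$ runs over the eigenvalues of $JD$. This mean therefore lies in $[0,2\log(1+N)]$. It follows that $\psi_N\to\operatorname{Re}V$ in $L^1$ on every such circle, and that $\psi_N(z)\le\log(|z|+R)+o(1)$ for all $z$.

By stability, $\psi_N$ is harmonic on $\operatorname{Re}z>1$. Harnack's theorem gives a subsequence converging locally uniformly to a harmonic function $\psi_\infty$, which equals $\operatorname{Re}V$ where $|z|>R$. Stability also makes $\psi_N$ increasing on $[1,\infty)$. Thus

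$$\limsup_N\psi_N(1)\le\psi_\infty(z)\qquad\text{for all real }z>1. \tag{A2}$$

*Negative $\theta$.* For real $z>0$, the function $h_z$ is strictly concave. Its maximizer solves the first equation in (A1), lies in $[\theta/z,0]$, and is real-analytic in $z$. So $\max h_z$ is real-analytic and equals $V(z)$ for large $z$. It therefore equals $\psi_\infty(z)$ for all $z>1$. Letting $z\downarrow1$ in (A2) gives (a).

*Nonnegative $\theta$.* All $m_k$ are now nonnegative, and $V$ continues analytically along $(1,\infty)$. Pringsheim's theorem says that a power series with nonnegative coefficients is singular at its positive radius of convergence. Hence the series for $V$ converges for $z>1$, and $\psi_\infty(z)=V(z)\le\log z$.

Let $\theta>0$. Equation (A1) gives $\gamma(z)^2=\theta\sum_{k\ge1}m_kz^{-k}$, so the series $\gamma(z)$ also converges for $z>1$. Its coefficients are nonnegative, so the formal identities hold numerically, with $\gamma(z)D<z$ almost surely. Expanding (A1) gives $\gamma/\theta\ge\gamma\langle D^2\rangle/z^2$. Since $\gamma>0$ unless $D=0$ almost surely, we obtain $\theta\langle D^2\rangle\le1$. This gives (b).

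Finally, $\gamma(z)$ is the increasing limit of the iteration of (A1) started at zero. It is therefore the smallest nonnegative critical point of $h_z$, and $h_z$ is nonincreasing to its left. Under the hypothesis of (c), $h_z''\ge1/\theta-4\langle D^2\rangle>0$ on $\gamma\le1/2$. Whether or not $\gamma(z)\le1/2$, we get

$$\psi_\infty(z)=h_z(\gamma(z))\le h_z(\gamma)\qquad\text{for }|\gamma|\le1/2.$$

Letting $z\downarrow1$ gives (c). Each case contradicts the choice of the sequence. ∎

## Appendix B: Upper bounds

### 1. Reduction to a single-site integral

We first exclude a tiny neighborhood of the origin. The diagonal entries of $G$ are independent of all other entries and have densities $O(\sqrt N)$. So the ratio of two successive leading principal minors of $I-J$ has modulus below $N^{-2}$ with probability $O(N^{-3/2})$. W.h.p., then, $|\det(I-J)|\ge N^{-2N}$, and the least singular value of $I-J$ is at least $N^{-4N}$.

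At a fixed point, $(I-J)x=J(\phi(x)-x)$ and $\|\phi(x)-x\|\le\|x\|^3$. Hence w.h.p. every nonzero fixed point lies in

$$\Omega=\{x:\ q\ge N^{-5N},\ \|y\|\le3\hat g\|\phi(x)\|\},\qquad q=\langle\phi^2\rangle,\quad y=x-K\phi(x).$$

For a deterministic weight $\mathcal W\ge0$ on $\Omega$, the Kac–Rice inequality reads

$$\mathbb E\sum_x\frac{\mathcal W(x)}{|\det(I-JD)|}\le\int_\Omega\mathcal W(x)\,p(x)\,dx. \tag{B1}$$

The sum runs over nondegenerate fixed points in $\Omega$, and $p(x)$ is the density of $G\phi(x)$ at $y$. The inequality follows from the inverse function theorem and Fatou's lemma.

The covariance of $G\phi$ is $s^2(I+\eta\phi\phi^T/\|\phi\|^2)$, where $s=\hat g\sqrt q$. For $\theta\ne0$ and any $\gamma$, completing the square gives

$$p(x)=\frac{e^{N[(1+\eta)(\gamma-\gamma_*)^2-\gamma^2]/2\theta}}{\sqrt{1+\eta}}\prod_in_s(y_i-\gamma\phi_i),\qquad \gamma_*=\frac{\eta\langle y\phi\rangle}{(1+\eta)q}. \tag{B2}$$

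We choose $\gamma$ as follows.

- For $\theta>0$, take $\gamma=\gamma_*$, so that $|\gamma|\le3\eta\hat g$.
- For $\theta<0$, take the maximizer in Lemma 1(a).
- For $\theta=0$, take $\gamma=0$ and read $\gamma^2/\theta$ as zero.

In every case the term containing $\gamma-\gamma_*$ can be dropped in an upper bound.

The parameters $s$, $\gamma$ and $\ell=K\phi(x)$ depend on $x$, so we freeze them. Round $s$ upward to the grid $\hat ge^{-j/N}$ and $\gamma$ toward zero to the grid $\mathbb Z/N$. Round $\ell/s$ to a grid of mesh $1/N$ in the range of $K$. Only polynomially many grid points occur on $\Omega$. The vector $(x-\gamma\phi-\ell)/s$ has norm $O(\sqrt N)$ and changes by $O(N^{-1/2})$, so our bound on $p$ changes by a bounded factor.

We obtain the following rule. Suppose that on an event of high probability, all stable fixed points in some subset of $\Omega$ satisfy

$$\det(I-JD)\le e^{\varepsilon N+O(1)}\,e^{N\gamma^2/2\theta}\prod_i\omega(x_i),$$

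where $\omega\ge0$ may depend on the rounded parameters. By (B1) and Markov's inequality, their number is w.h.p. at most $e^{2\varepsilon N}\mathcal I^N$, where

$$\mathcal I=\sup_{s,\gamma}\ \sup_{\ell\in\mathbb R}\int\omega(x)\,n_s\big(x-\gamma\phi(x)-\ell\big)\,dx \tag{B3}$$

and $(s,\gamma)$ ranges over the values that occur in the subset.

### 2. The case $\eta\hat g\le10^{-3}$

Suppose that $\theta\le0$, or that $\theta>0$ and $\theta\langle D^2\rangle\le1/5$. Lemma 1 allows $\omega=1-\gamma\phi'$, and Eq. (5) gives $\mathcal I=1$.

The remaining fixed points have $\theta\langle D^2\rangle>1/5$. This forces $\hat g>200$, and we also have $1/(5\theta)\ge200/\hat g$. By Lemma 1(b), we may use any $\omega$ with $\prod_i\omega(x_i)\ge1$.

If $q\ge1/2$, take

$$\omega=e^{\phi'^2-1/(5\theta)}\le e^{-1/(5\theta)}(1-\gamma\phi'+3\phi').$$

Since $n_s\le1/\hat g$ and $\int\phi'=2$, we get $\mathcal I\le e^{-1/(5\theta)}(1+6/\hat g)\le1$.

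If $q<1/2$, take $\omega=\exp(4-4\hat g^2\phi^2/s^2)$. The set where $\phi^2\le3s^2/(2\hat g^2)$ has length at most $4s/\hat g$, so it contributes at most $88/\hat g$. By Eq. (5), its complement contributes at most $e^{-2}/(1-|\gamma|)<0.3$. Again $\mathcal I\le1$, which proves the first alternative of Theorem 1.

### 3. Aligned motifs

We use the following estimate, valid for $s\ge\hat g/2$, $|\gamma|\le3\hat g$ and $b\ge0$:

$$\int_{|x|\ge b}n_s(x-\gamma\phi(x)-\ell)\,dx\le\max\Big\{1,\,2\Phi\Big(\frac{\gamma-b}{s}\Big)\Big\}+\frac{Ce^{-2b}}{\hat g}. \tag{B4}$$

Indeed, $|n_s'|\le s^{-2}$ and $|\phi-\operatorname{sgn}|\le2e^{-2|x|}$, so replacing $\phi$ by the sign function costs the last term. The integral then equals $\Phi(a+\ell/s)+\Phi(a-\ell/s)$, with $a=(\gamma-b)/s$. This is at most $1$ for $a\le0$ and at most $2\Phi(a)$ for $a\ge0$.

Now let the motifs be aligned. By the previous subsection we may assume $\theta>0$. Fix $\delta\in(0,1/2)$. By Eq. (4), $\det\langle Dwu^T\rangle$ is a fixed negative multiple of

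$$\langle D\rangle\min_m\langle D(\upsilon-m)^2\rangle.$$

W.h.p., every interval of a sufficiently small fixed length contains at most $\delta N/2$ of the $\upsilon_i$. The determinant is therefore bounded above by a negative constant, uniformly over $\langle D\rangle\ge\delta$.

At $z=N^{1/4}$ we have, uniformly in $D$,

$$\det(I-\Lambda Q(z))=g^2\sqrt N\,\big(\det\langle Dwu^T\rangle+o(1)\big).$$

If $\langle D\rangle\ge\delta$, Eq. (3) then gives $\det(z-JD)<0$, which contradicts stability. So w.h.p. every stable fixed point has $1-q=\langle D\rangle<\delta$.

By Lemma 1(b), we may take $\omega=\exp(\sqrt\delta-\phi'/\sqrt\delta)$. For $b\ge3\hat g$, (B4) gives

$$\mathcal I\le e^{\sqrt\delta}\Big(1+\frac{Ce^{-2b}}{\hat g}+\frac{2b}{\hat g}\,e^{-\phi'(b)/\sqrt\delta}\Big).$$

Letting $\delta\to0$ and then $b\to\infty$ completes the proof of Theorem 1. ∎

### 4. The upper bound in Theorem 2

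At the maximizer in Eq. (6), put $m=t/\eta=\Phi'(t-\kappa)/\Phi(t-\kappa)$. For $0<\eta\le2$ and $0\le\kappa\le1$ we have $t-\kappa\in[-1,4]$. Hence $m$ lies between positive absolute constants. The envelope theorem gives

$$\partial_\kappa\Sigma=-m,\qquad \partial_\eta\Sigma=m^2/2,\qquad \Sigma(\eta)\ge c\eta. \tag{B5}$$

By Lemma 1(b), stable fixed points satisfy $\eta\hat g\langle D^2\rangle\le2/\hat g$ and $1-q\le\sqrt{2/\theta}\le1/2$. We may therefore take

$$\omega=\exp\Big(-\frac{\gamma^2}{2\theta}+\frac2{\hat g}-\eta\hat g\,\phi'^2\Big).$$

Let $b=\frac14\log(\eta\hat g)$. Since $\eta\hat g\,\phi'(x)^2\ge e^{4(b-|x|)}$, the region $|x|<b$ contributes $O(1/\hat g)$ to the integral of $e^{-\eta\hat g\phi'^2}n_s$. We bound the remaining region by (B4).

When $\gamma>b$, substitute $t=(\gamma-b)/s+b/\hat g$, which satisfies $0<t\le\gamma/s$. This yields

$$\log\mathcal I\le\max\{0,\Sigma(\eta',b/\hat g)\}+C/\hat g,\qquad \eta'=\frac{\eta}{1-\sqrt{2/\theta}}\le\eta+\frac3{\hat g}.$$

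By (B5), this is at most $\Sigma(\eta)-c\log(\eta\hat g)/\hat g$ once $\eta\hat g$ is large. ∎

## Appendix C: Pairs of sign patterns

In this appendix $G$ has size $n$, with $\hat g=1$ and $0<\eta\le1$. For $\sigma\in\{\pm1\}^n$, let $E_\sigma$ be the event that $\sigma_i(G\sigma)_i\ge\kappa$ for all $i$.

Conjugation by $\operatorname{diag}\sigma$ preserves the law of $G$, so we may take $\sigma=\mathbf 1$. The row sums have covariance $\delta_{ij}+\eta/n$. They are thus independent standard normal variables plus a common shift $t$ of variance $\eta/n$. Consequently

$$\mathbb P(E_\sigma)=\mathbb E\,\Phi(t-\kappa)^n=2^{-n}e^{n\Sigma(\eta,\kappa)+o(n)}. \tag{C1}$$

For independent standard normal variables $Z_1,Z_2$, define

$$\Psi_p(t)=\mathbb P\big(\sqrt p\,Z_1+t\ge\sqrt{1-p}\,|Z_2|\big),\qquad f(p,\kappa)=\max_t\Big[p\log\Psi_p(t-\kappa)-\frac{t^2}{2\eta}\Big],$$

with $f(0,\kappa)=0$. By Prékopa's theorem, $\Psi_p$ is log-concave.

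**Lemma 2.** *If $\sigma$ and $\sigma'$ agree on $pn$ sites, then, with $\kappa'=\kappa-1/n$,*

$$\mathbb P(E_\sigma\cap E_{\sigma'})\le Cn\,e^{n[f(p,\kappa')+f(1-p,\kappa')]}.$$

*Proof.* Take $\sigma=\mathbf 1$, and split the sites into two blocks according to the sign of $\sigma'$. Let $X_i$ be the sum of row $i$ over its own block and $Y_i$ its sum over the other block. The event is $\{X_i-|Y_i|\ge\kappa\text{ for all }i\}$. The two blocks of $X$ and the vector $Y$ are mutually independent.

Suppose $0<p<1$, and normalize the $Y_i$ to unit variance. Their covariance is $I+\eta(e_1e_2^T+e_2e_1^T)$, where $e_1,e_2$ are the normalized indicators of the blocks. This dominates $I-dd^T$, with $d=(e_1-e_2)/\sqrt2$.

Given $X$, the event is a symmetric box in $Y$. By Anderson's inequality [18], decreasing a centered Gaussian covariance increases the probability of a symmetric convex set. We may therefore use the covariance $I-dd^T$. Now add an independent standard normal component along $d$, which has modulus at most $1/n$ with probability at least $c/n$. This makes the $Y_i$ independent, at the cost of a factor $Cn$ and the replacement of $\kappa$ by $\kappa'$.

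On the first block, the $X_i$ are independent variables of variance $p$ plus a common shift $t$ of variance $\eta/n$. This block contributes $\mathbb E\,\Psi_p(t-\kappa')^{pn}$, which is at most $e^{nf(p,\kappa')}$ by log-concavity. The second block is treated in the same way. For $p\in\{0,1\}$ we have $Y=0$, and only this last step is needed. ∎

Put

$$F(p,\kappa)=\log2+H(p)+f(p,\kappa)+f(1-p,\kappa).$$

Since $\Psi_{1/2}=\Phi^2$, we have $F(1/2,\kappa)=2\Sigma(\eta,\kappa)$.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for $0<\eta\le1$, $0\le\kappa\le c_0\eta$ and $0\le p\le1$,*

$$F(p,\kappa)\le2\Sigma(\eta,\kappa)-c_0\eta(2p-1)^2.$$

*Proof.* We first take $\kappa=0$. Write $p=\sin^2\beta$, $\alpha=\pi/2-\beta$ and $t=s\sqrt p$. Let $X$ be the first coordinate of a planar standard Gaussian conditioned on the cone $|z_2|\le z_1\tan\beta$, and let $L_\beta(s)=\log\mathbb Ee^{sX}$. A translation gives

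$$\Psi_p(t)=\frac\beta\pi\,e^{L_\beta(s)-s^2/2}.$$

Therefore $f(p,0)=p\log(\beta/\pi)+R(p)$, where

$$R(p)=p\,m_\beta,\qquad m_\beta=\max_s\Big[L_\beta(s)-\frac{1+\eta}{2\eta}s^2\Big].$$

Concavity of the logarithm gives

$$\log2+H(p)+p\log\frac\beta\pi+(1-p)\log\frac\alpha\pi\le0,$$

with equality at $p=1/2$. It remains to bound $R(p)+R(1-p)$.

The density of $X$ is proportional to $e^{-x^2/2}(2\Phi(x\tan\beta)-1)$ on $x>0$. The function $y\Phi'(y)/(2\Phi(y)-1)$ is decreasing for $y>0$, so $X$ decreases with $\beta$ in the likelihood-ratio order. Hence $L_\beta'(s)$ decreases with $\beta$. It follows that the maximizer $s_\beta>0$, the maximum $m_\beta$, and $l_\beta=L_\beta(s_\beta)$ all decrease with $\beta$.

Comparison with $\beta=\pi/2$ gives $L_\beta'(s)\ge\sqrt{2/\pi}$ for $s\ge0$. The first-order condition then gives $s_\beta\ge\sqrt{2/\pi}\,\eta/(1+\eta)$, and hence

$$l_\beta\ge\eta/\pi,\qquad e^{l_\beta}\ge1+\frac\eta\pi\ge\frac2\pi(1+\eta). \tag{C2}$$

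The last step uses $2+\eta\le\pi$.

The function $\Psi_p(t)$ is the bivariate normal distribution function at $(t,t)$, with correlation $2p-1$. Its derivative with respect to the correlation is the bivariate density [19]. Thus $\partial_p\Psi_p(t)=\pi^{-1}e^{-s^2/2}\,d\beta/dp$ at fixed $t$. The envelope theorem gives

$$R'(p)=\frac{l_\beta+\eta m_\beta}{1+\eta}-T(\beta)\big(1-e^{-l_\beta}\big),\qquad T(\beta)=\frac{\tan\beta}{2\beta}.$$

Let $p>1/2$, so that $\alpha<\pi/4<\beta$ and $T(\alpha)\le2/\pi$. By (C2),

$$T(\alpha)\big(e^{-l_\beta}-e^{-l_\alpha}\big)\le\frac2\pi e^{-l_\beta}(l_\alpha-l_\beta)\le\frac{l_\alpha-l_\beta}{1+\eta}.$$

Together with $m_\beta\le m_\alpha$, this yields

$$R'(p)-R'(1-p)\le-\big(T(\beta)-T(\alpha)\big)\big(1-e^{-\eta/\pi}\big)\le-c\eta(2p-1).$$

Here we used that $T$ is increasing and convex. Integration and the symmetry $p\leftrightarrow1-p$ prove the lemma at $\kappa=0$, with the endpoints following by continuity.

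We now allow $0\le\kappa\le1$. For $p\in[1/4,3/4]$, the maximizer in $f$ solves

$$t=\eta p\,(\log\Psi_p)'(t-\kappa).$$

By log-concavity and the implicit function theorem, it is smooth in $(p,\kappa,\eta)$ up to $\eta=0$. The same holds for $\partial_\kappa f=-p(\log\Psi_p)'(t-\kappa)$. So $|\partial_\kappa\partial_p^2F|$ is bounded by an absolute constant, and symmetry gives

$$F(p,\kappa)-F(\tfrac12,\kappa)\le F(p,0)-F(\tfrac12,0)+C\kappa(2p-1)^2.$$

This inequality also holds for the remaining $p$, by $F(p,\kappa)\le F(p,0)$ and (B5). Taking $c_0$ small completes the proof. ∎

## Appendix D: Construction of stable fixed points

We prove the lower bound in Theorem 2. Write $|x|=\langle x^2\rangle^{1/2}$ for $x\in\mathbb R^N$, and set

$$\epsilon=\hat g^{-10},\qquad \delta=\epsilon^6,\qquad b=31\log\hat g.$$

### 1. Regulators

If $\tau^{\rm con}+\tau^{\rm div}>0$, divide $\upsilon$ and $\mu$ by its square root and absorb this factor into $\Lambda$. Their law then depends only on the motif ratios, and still $\Lambda\to\infty$.

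If $\mu=0$, redefine $(u_i,w_i)=(\upsilon_i,1)$. If $\upsilon=0$, redefine $(u_i,w_i)=(1,\mu_i)$. If both vanish, omit every term involving $U$ and $W$ below, and let the regulators be any $\lfloor\epsilon N\rfloor$ neurons.

Choose a bounded set $\mathcal E$ of positive probability for $(\upsilon,\mu)$, and put $Q_*=\mathbb E[wu^T\mid\mathcal E]$. Unless $\mu=-\upsilon$, we can arrange that all eigenvalues of $Q_*$ have negative real part:

- In the scalar cases, choose $\mathcal E$ on which the nonzero variable is negative.
- If $(\upsilon,\mu)$ has nonsingular covariance, take two small discs of equal probability around $(-1,0)$ and $(0,-1)$. By Eq. (4), the trace is close to $-1$ and the determinant is close to $1/4$.
- Otherwise $\mu=-a\upsilon$ with $a>0$, since the motifs are not aligned. Then $\det Q_*=a\operatorname{Var}(\upsilon\mid\mathcal E)>0$. The trace is $(1-a)\mathbb E[\upsilon\mid\mathcal E]$, which can be made negative if $a\ne1$.

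If $\mu=-\upsilon$, then $Q_*$ is still invertible, and $UW^T$ is antisymmetric.

Let $\mathcal R$ consist of the first $\lfloor\epsilon N\rfloor$ neurons with $(\upsilon_i,\mu_i)\in\mathcal E$. These exist w.h.p. when $\hat g$ is large. Let $P$ be the coordinate projection onto $\mathcal R$. We condition on a typical $(\upsilon,\mu)$, for which the empirical fourth moments are bounded and $\langle Pwu^T\rangle\to\epsilon Q_*$.

**Lemma 4.** *For large $\hat g\ge|J_0|$, w.h.p. every $D$ with $N^{-1}\sum_i|D_{ii}-P_{ii}|\le\epsilon^4$ has the following properties.*

*(i) The matrix $S=D^{1/2}MD^{1/2}$ has norm at most $C/\hat g$.*

*(ii) For $|z|\ge1/2$, we have $\|zQ(z)-\epsilon Q_*\|\le C\epsilon/\hat g$.*

*(iii) All eigenvalues of $JD$ have real part less than $1/2$.*

*Proof.* Gaussian concentration and a union bound show that w.h.p. all principal submatrices of $G$ of size at most $2\sqrt\epsilon N$ have norm at most

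$$C\hat g\big(\sqrt\epsilon\log(1/\epsilon)\big)^{1/2}\le C\hat g\epsilon^{1/5}.$$

Since $\langle D\rangle\le2\epsilon$, at most $2\sqrt\epsilon N$ entries of $D$ exceed $\sqrt\epsilon$. Splitting $D^{1/2}$ accordingly gives

$$\|S\|\le C\hat g\epsilon^{1/5}+6\hat g\epsilon^{1/4}+2|J_0|\epsilon\le C/\hat g.$$

By Cauchy–Schwarz, $\langle Dwu^T\rangle=\epsilon Q_*+O(\epsilon^2)$, and both $\langle D\|u\|^2\rangle$ and $\langle D\|w\|^2\rangle$ are $O(\epsilon)$. Part (ii) now follows from (i) and

$$Q(z)=\frac1N(D^{1/2}W)^T(z-S)^{-1}D^{1/2}U.$$

Suppose $z$ is an eigenvalue of $JD$ with $\operatorname{Re}z\ge1/2$. By Eq. (3), $z$ is an eigenvalue of $\Lambda zQ(z)$. This contradicts (ii) when the spectrum of $Q_*$ lies in the open left half-plane.

In the remaining case, $JD$ has the same spectrum as $D^{1/2}JD^{1/2}$, which is $S$ plus an antisymmetric matrix. Its eigenvalues therefore have real part at most $\|S\|$. ∎

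### 2. Patterns

Let $n=N-|\mathcal R|$. Consider vectors $\sigma$ that vanish on $\mathcal R$, equal $\pm1$ elsewhere, and satisfy $\|\langle w\sigma\rangle\|\le N^{-1/4}$. By Chebyshev's inequality there are $(1-o(1))2^n$ of them. Let $\mathcal X(G)$ count those for which

$$\sigma_i(G\sigma)_i\ge b\quad(i\notin\mathcal R),\qquad |(G\sigma)_i|\le\delta\quad(i\in\mathcal R). \tag{D1}$$

The first condition is the event of Appendix C, with $\kappa=b\sqrt{N/n}/\hat g$. For large $C_1$ we have $\kappa\le c_0\eta$.

The conditions on $\mathcal R$ are independent of each other and of the first condition. Each has probability $p_0$, with $\log(1/p_0)\le C\log\hat g$. For two patterns with overlap $\rho=2p-1$ outside $\mathcal R$, the joint probability at one regulator is at most

$$p_0^2\min\{(1-\rho^2)^{-1/2},\,p_0^{-1}\}\le p_0^2\,e^{C\rho^2\log\hat g}.$$

This follows by conditioning on the first field and applying Anderson's inequality to the second.

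There are at most $2^ne^{nH(p)}$ pairs with a given $p$. Since $\epsilon\log\hat g$ is much smaller than $\eta$, the negative term in Lemma 3 absorbs the contribution of the regulators. Equation (C1) and Lemmas 2 and 3 therefore give

$$\mathbb E\mathcal X=p_0^{|\mathcal R|}e^{n\Sigma(\eta,\kappa)+o(N)},\qquad \mathbb E\mathcal X^2\le e^{o(N)}(\mathbb E\mathcal X)^2.$$

By the Paley–Zygmund inequality, $\mathcal X\ge\mathbb E\mathcal X/2$ with probability $e^{-o(N)}$.

We raise this probability by concentration, an idea due to Frieze [20]. Gaussian concentration places $Z$ w.h.p. within Euclidean distance $o(\sqrt N)$ of this event. Thus w.h.p. there is a matrix $G'$ with

$$\|G-G'\|=o(1),\qquad \mathcal X(G')\ge\mathbb E\mathcal X/2.$$

### 3. From patterns to fixed points

Take a pattern counted by $\mathcal X(G')$ and put $x^0=G'\sigma$. By (D1), every coordinate satisfies

$$|\phi(x_i^0)-\sigma_i|\le\delta,\qquad |\phi'(x_i^0)-P_{ii}|\le\delta.$$

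Introduce an auxiliary variable $\zeta$, of the same dimension as $u_i$, and define

$$\mathcal F(x,\zeta)=\big(x-M\phi(x)-U\zeta,\ \ \langle w\phi(x)\rangle-\zeta/\Lambda\big).$$

A zero of $\mathcal F$ gives a fixed point of Eq. (1). Use the norm $(|x|^2+\|\zeta\|^2)^{1/2}$. Since $\|M\|\le4\hat g$ and $\langle\sigma\rangle=o(1)$ whenever $w$ has a constant component, the residual at $(x^0,0)$ is at most $C\hat g\delta+o(1)$. To have $\langle\sigma\rangle=o(1)$ in all cases, we also require $|\langle\sigma\rangle|\le N^{-1/4}$ in the definition of the patterns. This discards a vanishing fraction of them and changes none of the estimates above.

Because $|\phi''|\le1$, Lemma 4 applies throughout the ball of radius $\epsilon^4/2$ around $(x^0,0)$. In this ball,

$$(I-MD)^{-1}=I+MD^{1/2}(I-S)^{-1}D^{1/2}$$

has norm at most $C\hat g$. The Schur complement of $I-MD$ in the derivative $\mathcal F'$ is $Q(1)-I/\Lambda$, whose inverse has norm at most $C/\epsilon$. Hence $\|(\mathcal F')^{-1}\|\le C\hat g^2/\epsilon$.

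Starting at $(x^0,0)$, follow the vector field $-(\mathcal F')^{-1}\mathcal F(x^0,0)$. Along this path, $\mathcal F=(1-t)\mathcal F(x^0,0)$. Up to time one the path has length at most

$$C\hat g^3\delta/\epsilon+o(1)=C\hat g^{-7}\epsilon^4+o(1)<\epsilon^4/2.$$

It therefore stays in the ball and ends at a fixed point $x$. By Lemma 4(iii), this fixed point is stable, with spectral gap at least $1/2$.

Since $|x-x^0|\le\epsilon^4$ and $b\ge1$, the signs of $x$ differ from $\sigma$ on at most $\epsilon^8N$ sites outside $\mathcal R$. Each fixed point thus arises from at most $e^{NH(\epsilon^8)}$ patterns. Using (B5), we conclude that w.h.p.

$$\frac1N\log\mathcal N_s\ge(1-\epsilon)\Sigma(\eta,\kappa)-C\epsilon\log\hat g-H(\epsilon^8)-o(1)\ge\Sigma(\eta)-C_2\frac{\log\hat g}{\hat g}.$$

Finally, $\Sigma(\eta)\ge c\eta$, so the right side is at least $\Sigma(\eta)/2$ when $C_1$ is large. This completes the proof of Theorem 2. ∎

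## References

1. S. Song, P. J. Sjöström, M. Reigl, S. Nelson, and D. B. Chklovskii, PLoS Biol. **3**, e68 (2005).
2. L. Zhao, B. Beverlin, T. Netoff, and D. Q. Nykamp, Front. Comput. Neurosci. **5**, 28 (2011).
3. H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
4. D. Martí, N. Brunel, and S. Ostojic, Phys. Rev. E **97**, 062314 (2018).
5. K. Berlemont and G. Mongillo, *Glassy phase in dynamically-balanced neuronal networks*, bioRxiv (2022).
6. J. Yang and H. Choi, *Nonlinear dynamics of random neural networks with second-order synaptic motifs*, arXiv:2609.14251.
7. G. Wainrib and J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).
8. J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias, and A. van Meegen, arXiv:2210.07877.
9. J. Touboul, *On the number of equilibria of random recurrent neural networks*, arXiv:2612.43803.
10. G. Ben Arous, Y. V. Fyodorov, and B. A. Khoruzhenko, Proc. Natl. Acad. Sci. USA **118**, e2023719118 (2021).
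11. R. Marino, R. Livi, and A. Politi, *Multiplicity of stable attractors in disordered neural models*, arXiv:2607.22047.
12. S. Takeuchi, T. Takahashi, and Y. Kabashima, *Counting fixed points in partially symmetric randomly coupled dynamics: a replica approach*, arXiv:2612.36818.
13. F. Tanaka and S. F. Edwards, J. Phys. F **10**, 2769 (1980); A. J. Bray and M. A. Moore, J. Phys. C **13**, L469 (1980).
14. H. Gutfreund, J. D. Reger, and A. P. Young, J. Phys. A **21**, 2775 (1988).
15. D. Minzer, A. Sah, and M. Sawhney, *On perfectly friendly bisections of random graphs*, arXiv:2305.03543.
16. Y. Dandi, D. Gamarnik, and L. Zdeborová, arXiv:2305.03591.
17. A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).
18. T. W. Anderson, Proc. Amer. Math. Soc. **6**, 170 (1955).
19. R. L. Plackett, Biometrika **41**, 351 (1954).
20. A. M. Frieze, Discrete Math. **81**, 171 (1990).
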